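\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}{\mathrm{op}}

\title{Order Kernels:\\ A Short Proof of the Infinite-Depth Limit under Depth-$\mu$P}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Tensor Programs VI}, Yang, Yu, Zhu and Hayou identified the
infinite-width-then-depth limit of a linear residual network trained by SGD under
Depth-$\mu$P: the features form a Gaussian process whose kernel solves a system of
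integral equations. We give a short proof of this theorem. At every depth $L$, finite
or infinite, the infinitely wide network solves the same system exactly, and $L$
enters only through a kernel recording which blocks precede which. Each forward or
backward pass adds two linear Volterra equations, so one elementary lemma gives
existence, uniqueness and convergence along all depths. The rate is $1/L$ when the
loss derivatives are locally Lipschitz. We also deduce the classification of
depthwise parametrizations of linear networks at every training step, including the
uniqueness of Depth-$\mu$P.
\end{abstract}

\section{Introduction}

Neural networks are made larger by adding neurons or by adding layers, and either
change calls for rescaling the hyperparameters. For width, a rule that preserves
feature learning is $\mu$P \cite{tp4}. For the depth $L$ of a residual network, Yang,
Yu, Zhu and Hayou \cite{tp6} proposed Depth-$\mu$P, in which both the residual
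branches and the weight updates scale as $L^{-1/2}$.

Their main theorem \cite[Section 4.3]{tp6} concerns the linear network
\[
x^l=x^{l-1}+L^{-1/2}W^lx^{l-1},\qquad l=1,\dots,L,
\]
trained for any fixed number of SGD steps. As the width and then the depth tend to
infinity, each neuron of $x^L$, viewed along training, becomes a centered Gaussian
process. Its kernel is determined by integral equations for two families of
functions, $\Gamma$ and $C$. The width limit is a direct application of the Tensor
Programs Master Theorem. The difficulty is the depth limit, since training couples
every block to every other.

The proof in \cite[Appendix C.3]{tp6} compares depth $L$ with depth $L/2$. To match
one coarse step with two fine steps it needs regularity of $\Gamma$ and $C$ in the
depth variables, including separate control of $\Gamma$ near the diagonal. It
therefore carries four hypotheses across training steps and proves seven
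interdependent estimates within each pass. We replace that argument by
Lemma~\ref{lem:closure}, whose proof takes a few lines.

\begin{table}[ht]
\centering
\caption{The two proofs. Both use the Master Theorem at fixed depth.}
\begin{tabular}{lll}
\toprule
 & Proof in \cite{tp6} & This paper\\
\midrule
Depth estimates & seven, proved jointly & Lemma~\ref{lem:closure}\\
Regularity of $\Gamma,C$ used & Lipschitz bounds & boundedness\\
Depths covered & powers of $2$ & all\\
Solution of the limit equations & existence assumed & exists and is unique\\
Convergence as a process in depth & stated & proved\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why the Proof Is Short}
The proof rests on two observations.
\begin{enumerate}
\item \emph{Depth is an order relation.} Identify the blocks with $L$ equal cells of
$[0,1]$. The equations at depth $L$ are then exactly the limit equations, with
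``$q<p$'' replaced by ``the cell of $q$ precedes the cell of $p$''. For each $p$ these
conditions differ on a set of length at most $1/L$. No unknown function is ever
compared at two nearby points, so its regularity is irrelevant.
\item \emph{Each pass is linear.} The full system is nonlinear and runs in both
directions of depth. Given the earlier passes, however, the unknowns of a new pass
solve linear equations that run in one direction.
\end{enumerate}

\subsection{Other Parametrizations}
A branch multiplier $L^{-\alpha}$ and an update size $L^{-\gamma}$ change only two
scalar coefficients in the system. This lets us also prove the classification of
\cite[Section 7]{tp6} for linear networks with SGD, the setting in which that paper
treats it rigorously. Its Appendix D works out the first training step and outlines
the later ones; we cover all steps. For nonlinear networks and general optimizers,
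\cite{tp6} states claims with heuristic justifications. We do not prove those claims.

\section{Related Works}

\subsection{Width Limits}
The Master Theorem is due to Yang \cite{tp3} and was applied to feature learning by
Yang and Hu \cite{tp4}. It concerns a computation of fixed length and gives no
uniformity in $L$. Chizat, Colombo, Fern\'andez-Real and Figalli \cite{ccff} obtain the
width limit of linear networks of fixed depth by the method of moments.

\subsection{Depth Limits}
\paragraph{The $L^{-1/2}$ scaling.}
Hayou and Yang \cite{hy} proved that the width and depth limits commute at
initialization. For training, the functions $\Gamma,C$ and their equations are due to
\cite{tp6}; we rederive them in the form we need. Bordelon et al.\ \cite{bnlhp} and
Bordelon and Pehlevan \cite{bp} derive corresponding equations by dynamical mean
field theory.

The closest later work is that of Zhang and Hayou \cite{zh}. For trained linear
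residual networks they prove that the output has the same limit however width and
depth grow, a question we do not address. They couple the network to a matrix
Brownian motion, prove an operator-norm Euler estimate uniform in width, write the
trained states as Volterra equations along the resulting flow, and take limits of
traces. With gradient clipping their depth rate is $L^{-1/2}$, and they observe $1/L$
numerically. Our equations are deterministic and need none of this stochastic
analysis. Yao, Wu and Gao \cite{ywg} study pre-activation networks under
nondegeneracy assumptions, through a stochastic system with decoupled backward
weights. In the present model the correlation between $W$ and $W^\top$ survives in the
limit (Remark~\ref{rem:first}), so we keep it.

\paragraph{The $1/L$ scaling.}
Chaintron, Chizat and Maass \cite{ccm1,ccm2} prove quantitative joint limits for
nonlinear two-layer blocks in the ODE regime. That regime does not include
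Depth-$\mu$P.

\paragraph{Tools.}
Solving Volterra equations by Neumann series is classical. Representing a finite
matrix by a step kernel on the unit square is the standard device of graph limit
theory \cite{ls}. Our contribution is to put the system of \cite{tp6} in a form where
these two tools suffice.

\section{Warm-Up: Depth as an Order Kernel}

All depth variables $p,q,r$ and all integrals range over $[0,1]$. For $L\in\N$, let
$N(p)=\lceil Lp\rceil$ for $p<1$ and $N(1)=L+1$. The level sets of $N$ are the
\emph{cells}: one of length $1/L$ for each block, and the two endpoints. Define
\[
K^L(p,q)=\ind[N(q)<N(p)],\qquad K^\infty(p,q)=\ind[q<p].
\]
We call $K$ and its transpose the \emph{order kernels}. They satisfy
\begin{equation}\label{eq:order}
K^L\le K^\infty,\qquad K^L(p,q)=K^\infty(p,q)\ \text{ unless $p$ and $q$ share a cell.}
\end{equation}

Consider the infinitely wide network at initialization, with input $1$. Each block
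multiplies the variance of the features by $1+1/L$. The variance $Y(p)$ on entering
the cell of $p$ therefore satisfies
\[
Y(p)=1+\int K^L(p,r)Y(r)\dd r
\]
with no error term. For $L=\infty$ the same equation has the solution $e^p$. The next
lemma passes from one to the other, and it will do the same for trained networks.

Say that a family $F=(F^L)_{L\in\N\cup\{\infty\}}$ of bounded Borel functions of
finitely many depth variables \emph{converges} if $\sup|F^L-F^\infty|\to0$. The values
may be scalars, vectors or matrices. Convergent families are bounded uniformly in
$L$, so their sums and products converge. We usually omit the superscript $L$.

\begin{lemma}[Closure]\label{lem:closure}
Let $F$ and $H$ converge.
\begin{enumerate}
\item[(a)] Multiply $F$ by finitely many order kernels, each pairing $r$ with another
variable, and integrate over $r$. The result converges.
\item[(b)] For either order kernel $K$ and every $L\in\N\cup\{\infty\}$, the equation
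\[
Y(p)=F(p)+\int K(p,r)H(p,r)Y(r)\dd r
\]
has a unique bounded Borel solution, and $Y$ converges.
\end{enumerate}
Both operations, like sums and products, preserve the rate $O(1/L)$.
\end{lemma}

\begin{proof}
(a) With $m$ kernels, \eqref{eq:order} bounds the error by
$\sup|F^L-F^\infty|+(m/L)\sup|F^\infty|$.

(b) Write the equation as $Y^L=F^L+\mathcal T_LY^L$, and let $c$ bound the norms of
all $H^L(p,r)$. Since $K^L\le K^\infty$, the integral defining $\mathcal T_L^m$ is
supported on a simplex. Thus $\|\mathcal T_L^m\|\le c^m/m!$ in the supremum norm, and
$I-\mathcal T_L$ has an inverse of norm at most $e^c$. Finally,
\[
Y^L-Y^\infty=(I-\mathcal T_L)^{-1}
\bigl[F^L-F^\infty+(\mathcal T_L-\mathcal T_\infty)Y^\infty\bigr],
\]
and (a) controls the bracket.
\end{proof}

\section{SGD Dynamics at Finite and Infinite Depth}\label{sec:limit}

We proceed in three steps.
\begin{enumerate}
\item At fixed depth, we replace vectors by Gaussian random variables.
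\item We write their coefficients and covariances as one system involving order
kernels.
\item We solve this system one pass at a time with Lemma~\ref{lem:closure}.
\end{enumerate}
The complete proofs are in Appendix~\ref{app:limit}.

\paragraph{Assumptions and notations.}
The network of width $n$ at training step $t=0,\dots,T-1$ is
\[
x_t^0=\xi_tU,\qquad h_t^l=W_t^lx_t^{l-1},\qquad
x_t^l=x_t^{l-1}+L^{-\alpha}h_t^l,\qquad f_t=V^\top x_t^L .
\]
The entries of $U$, $nV$ and $\sqrt n\,W_0^l$ are independent standard Gaussians. As in
\cite[Section 4]{tp6}, the inputs $\xi_t$ are real numbers and $U,V$ are frozen. The
losses $\ell_t$ are continuously differentiable. With $\eta>0$, the SGD update is
\[
W_{t+1}^l=W_t^l-\eta L^{-\gamma}\,
\frac{\partial\ell_t(f_t)}{\partial x_t^l}\,(x_t^{l-1})^\top .
\]
Put
\[
\sigma=L^{1/2-\alpha},\qquad \lambda=\eta L^{1-\alpha-\gamma},\qquad
y_t^l=\lambda n\,\frac{\partial\ell_t(f_t)}{\partial x_t^l}.
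\]
Then $y_t^L=\lambda\ell_t'(f_t)\,nV$ and
$y_t^{l-1}=y_t^l+L^{-\alpha}(W_t^l)^\top y_t^l$, and
\begin{equation}\label{eq:weights}
L^{-\alpha}W_t^l=\frac{\sigma}{\sqrt L}W_0^l
-\frac1{nL}\sum_{s<t}y_s^l(x_s^{l-1})^\top .
\end{equation}
Depth-$\mu$P is the case $\alpha=\gamma=1/2$, where $\sigma=1$ and $\lambda=\eta$.

A \emph{pass} is a pair $i=(t,0)$ (forward) or $i=(t,1)$ (backward). Passes are executed
in the order $(0,0),(0,1),(1,0),\dots$. We write $\bar i$ for the other pass of the same
step, and $k\prec i$ if $k$ has the same direction as $i$ and an earlier step. Set
$K_i(p,q)=K(p,q)$ for a forward pass and $K_i(p,q)=K(q,p)$ for a backward pass. Thus
$K_i(p,q)=1$ when pass $i$ visits the cell of $q$ before that of $p$.

\subsection{The Width Limit at Fixed Depth}

We use the following special case of the Master Theorem
\cite[Theorem 7.4]{tp4}, \cite[Appendix E]{tp3}.

Consider a finite computation starting from $U$ and $nV$. It may form linear
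combinations of vectors with previously computed scalars as coefficients, inner
products $z^\top z'/n$, continuous functions of scalars, and products $Az$, where $A$ is
one of the $2L$ symbols $W_0^l,(W_0^l)^\top$. Assign a number to each scalar and a
random variable $\ket z$, its \emph{ket}, to each vector, as follows.
\begin{itemize}
\item $\ket U$ and $\ket{nV}$ are independent standard Gaussians. Linear combinations
and continuous functions act on the assigned values. The scalar $z^\top z'/n$ is
assigned $\E\ket z\ket{z'}$.
\item Each product $Az$ introduces a variable $\widehat{Az}$. These variables are
centered, jointly Gaussian and independent of $\ket U,\ket{nV}$, with
$\E\,\widehat{Az}\,\widehat{A'z'}=\ind[A=A']\,\E\ket z\ket{z'}$.
\item $\ket{Az}=\widehat{Az}+\sum c_{z'}\ket{z'}$. The sum is over the earlier products
$A^\top z'$, and $c_{z'}$ is the coefficient of $\widehat{A^\top z'}$ in the formal
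expansion of $\ket z$ produced by these rules.
\end{itemize}
Then, almost surely as $n\to\infty$, each scalar tends to its assigned number, and for
vectors $z^1,\dots,z^k$ of the computation and bounded Lipschitz $\psi$,
\begin{equation}\label{eq:master}
\frac1n\sum_{\nu=1}^n\psi(z^1_\nu,\dots,z^k_\nu)\longrightarrow
\E\,\psi(\ket{z^1},\dots,\ket{z^k}).
\end{equation}

By \eqref{eq:weights}, training is such a computation. We denote the ket that a pass
feeds into the cell of $p$ by
\[
Z_{(t,0)}(p)=\ket{x_t^{N(p)-1}},\qquad Z_{(t,1)}(p)=\ket{y_t^{N(p)}},
\]
with the conventions $x_t^{-1}=x_t^0$ and $y_t^{L+1}=y_t^L$. In particular,
$Z_{(t,0)}(1)=\ket{x_t^L}$.

\subsection{One System for All Depths}

Introduce two extra indices $u,v$, standing for $\ket U,\ket{nV}$. Let $o(i)=u$ for a
forward pass and $o(i)=v$ for a backward pass.

\begin{definition}[The system]\label{def:system}
Fix $L\in\N\cup\{\infty\}$ and real $\sigma,\lambda$. The unknowns are bounded Borel
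functions $\Gamma_{ij}(p,q)$, where $i$ is a pass and $j$ is a pass or $u$ or $v$, and
a symmetric matrix $C(p)$ of such functions, indexed by the passes and $u,v$. The
equations are
\begin{align}
\Gamma_{ij}(p,q)&=b_i\ind[j=o(i)]+\sigma\ind[j=i]K_i(p,q)
 +\int K_i(p,r)\sum_{k\prec i}M_{ik}(r)\Gamma_{\bar kj}(r,q)\dd r,\label{eq:G}\\
C_{ij}(p)&=S_{ij}(p,p)\qquad(j\prec i\text{ or }j=i).\label{eq:C}
\end{align}
Also $C_{uu}=C_{vv}=1$, and the entries of $C$ not fixed by these rules or by symmetry
are zero. Here
\begin{gather*}
M_{ik}(r)=\sigma\Gamma_{i\bar k}(r,r)-C_{ik}(r),\qquad
S_{ij}(p,p')=\sum_{k,k'}\int\Gamma_{ik}(p,q)C_{kk'}(q)\Gamma_{jk'}(p',q)\dd q,\\
b_{(t,0)}=\xi_t,\qquad b_{(t,1)}=\lambda\ell_t'(\mathring f_t),\qquad
\mathring f_t=\Gamma_{(t,0),v}(1,1),
\end{gather*}
and the sum in $S$ includes the indices $u,v$.
\end{definition}

The function $\Gamma_{ij}(p,q)$ is the response of pass $i$ at depth $p$ to the Gaussian
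variable introduced by pass $j$ at depth $q$. The two terms of $M$ come from the reuse
of $W_0$ and from the weight update.

\begin{lemma}[Finite depth]\label{lem:finite}
For each $L\in\N$, the system has a solution such that
$\E Z_i(p)Z_j(p')=S_{ij}(p,p')$, and $f_t\to\mathring f_t$ almost surely as
$n\to\infty$.
\end{lemma}

\subsection{Passing to Infinite Depth}

\begin{proposition}[Existence, uniqueness and convergence]\label{prop:main}
For every $L\in\N\cup\{\infty\}$ the system has exactly one solution. Suppose that
$(\sigma,\lambda)$ has a finite limit as $L\to\infty$, and use this limit at $L=\infty$.
Then $\Gamma_{ii}=\sigma K_i$, and all of $\Gamma_{ij}$ $(j\ne i)$, $C$, $M$, $S$ and
$\mathring f_t$ converge uniformly. If $\sigma,\lambda$ are constant and each $\ell_t'$
is locally Lipschitz, the errors are $O(1/L)$.
\end{proposition}

The rate is sharp: under Depth-$\mu$P, $C^L_{(0,0),(0,0)}(1)=\xi_0^2(1+1/L)^L$. Since the
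kets are Gaussian, convergence of their covariances leads to the main theorem.

\begin{theorem}[Infinite-depth limit]\label{thm:main}
Under Depth-$\mu$P, as $L\to\infty$ through all integers:
\begin{enumerate}
\item The sequence $(\ket{x_t^L})_{t\ge0}$ converges in distribution to the centered
Gaussian process with kernel $C^\infty_{(t,0),(s,0)}(1)$.
\item For each fixed neuron $\nu$, the sequence $((x_t^L)_\nu)_{t\ge0}$ converges in
distribution to the same process when $n\to\infty$ first and then $L\to\infty$.
\item For every $T$, the process
$p\mapsto(\ket{x_t^{\lfloor Lp\rfloor}},\ket{y_t^{\lfloor Lp\rfloor}})_{t<T}$ converges
weakly in the Skorokhod topology to a continuous centered Gaussian process with
covariance $S^\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Notation of \cite{tp6}]
Take $\sigma=\lambda=1$ and identify $u,v$ with $(-1,0),(-1,1)$. Then
$\Gamma_{(t,a),(s,b)}$ and $C_{(t,a),(s,a)}$ are the functions $\Gamma_{t,s,a,b}$ and
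$C_{t,s,a}$ of \cite{tp6}, and our system at $L=\infty$ is theirs with the boundary
values written in. They use weak inequalities in $\Gamma_{ii}$, which changes no
integral. At finite $L$ their indexing differs from ours by at most one block. This
does not affect Proposition~\ref{prop:main}, because \eqref{eq:G} and \eqref{eq:C} make
the limits Lipschitz in $p$. Finally, their theorem prints the kernel as
$C_{t,s,1}(1)$. By their definition this is the covariance of the gradients; the
covariance of the features is $C_{t,s,0}(1)$, as above.
\end{remark}

\begin{remark}[The first step]\label{rem:first}
Let $\sigma=\lambda=\xi_0=\xi_1=1$, $\ell_0'(0)=-1$ and $L=\infty$. For $i=(1,0)$ and
$k=(0,0)$ the system gives $C_{ik}(p)=e^p$ and $\Gamma_{i\bar k}(p,p)=-pe^p$. Hence
$\mathring f_1=\int(1+p)e^p\dd p=e$, in agreement with \cite{zh}. Without the term
$\Gamma_{i\bar k}$ in $M$ one would get $e-1$.
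\end{remark}

\section{Classifying the Parametrizations of Linear Networks}\label{sec:class}

We now let $(\alpha,\gamma)$ vary; nothing in this section is needed for
Theorem~\ref{thm:main}. Write $\|z\|$ for the $L^2$ norm of $\ket z$, which is the
infinite-width root mean square of $z$. Asymptotic notation refers to $L\to\infty$,
uniformly in the layer $l$. A \emph{routine} is a choice of $\eta$, inputs and losses.
Evaluating step $t$ on a test input amounts to changing $\xi_t$, so test inputs need no
separate treatment.

\begin{definition}[After {\cite[Section 7]{tp6}}]
Unless stated otherwise, each condition is required for every routine and step. A
parametrization
\begin{itemize}
\item is \emph{stable at initialization} if $\|x_0^l\|$, $\|h_0^l\|$ and $\mathring f_0$
are $O(1)$, and \emph{stable} if also $\|x_t^l\|$ and $\mathring f_t$ are
$O(1)$;\footnote{The definition in \cite{tp6} also bounds $h_t^l$, but the
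classification there counts its blow-up as unfaithfulness. We follow the
classification. Bounding $h_t^l$ as well adds the condition $\gamma\ge0$ to stability
(Appendix~\ref{app:class}) and does not affect the uniqueness statement.}
\item is \emph{trivial} if $\mathring f_t-\mathring f_0\to0$;
\item is \emph{faithful} if $\|h_t^l\|=\Theta(1)$ whenever $\xi_t\neq0$;
\item \emph{induces feature learning} if, for some routine and some $t\ge1$ with
$\xi_t=\xi_{t-1}$, we have
$\|h_t^{\lfloor pL\rfloor}-h_{t-1}^{\lfloor pL\rfloor}\|=\Theta(1)$ for each $p\in(0,1]$;
\item has \emph{feature diversity exponent} $\kappa$ if $\kappa$ is the largest number
such that
\[
\|x_t^{\lfloor(p+\epsilon)L\rfloor}-x_t^{\lfloor pL\rfloor}\|=\Omega(\epsilon^{1-\kappa})
\qquad(L\to\infty,\text{ then }\epsilon\to0)
\]
whenever $p\in[0,1)$ and $\xi_t\ne0$. It is \emph{redundant} if no $\kappa>0$ has this
property.
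\end{itemize}
\end{definition}

Proposition~\ref{prop:main} supplies the upper bounds. For the lower bounds we need to
know that training cannot cancel a nonzero signal.

\begin{lemma}[No collapse]\label{lem:collapse}
Let $\alpha\ge1/2$ and $\alpha+\gamma\ge1$. For each routine and pass $i$ there is a
constant $c$ such that $|b_i|/c\le\|Z_i(p)\|\le c|b_i|$ for all $p$ and all large $L$.
\end{lemma}

\begin{theorem}[Classification]\label{thm:class}
For the linear network trained by SGD:
\begin{enumerate}
\item Stability at initialization and faithfulness at initialization are each
equivalent to $\alpha\ge1/2$.
\item If $\alpha\ge1/2$, the parametrization is stable iff $\alpha+\gamma\ge1$, and
nontrivial iff $\alpha+\gamma\le1$.
\item If $\alpha\ge1/2$ and $\alpha+\gamma=1$, it is faithful iff $\alpha\le1$. In that
case it induces feature learning.
\item If $\alpha+\gamma=1$, it is redundant for $\alpha>1/2$ and has $\kappa=1/2$ for
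$\alpha=1/2$.
\end{enumerate}
Thus, among stable, nontrivial, faithful parametrizations that induce feature
learning, Depth-$\mu$P is the only one of maximal feature diversity.
\end{theorem}

Both statements are proved in Appendix~\ref{app:class}.

\appendix

\section{Proofs for the Infinite-Depth Limit}\label{app:limit}

\subsection{Proof of Lemma~\ref{lem:finite}}

Let $q_m=(m-\frac12)/L$ be the midpoint of the cell of block $m$. Let $g_i^m$ be the
variable $\widehat{Az}$ introduced by pass $i$ at that block. Define $\Gamma$ by the
formal expansion
\begin{equation}\label{eq:expand}
Z_i(p)=\Gamma_{iu}(p,\cdot)\ket U+\Gamma_{iv}(p,\cdot)\ket{nV}
+\frac1{\sqrt L}\sum_{\text{passes }j}\ \sum_{m=1}^L\Gamma_{ij}(p,q_m)\,g_j^m .
\end{equation}
Here $\Gamma_{iu},\Gamma_{iv}$ do not depend on $q$, and the other entries are constant
in $q$ on each cell. For passes of the same direction put $C_{ij}(p)=\E Z_i(p)Z_j(p)$,
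and fill in the rest of $C$ as in Definition~\ref{def:system}.

The covariance rule reads $\E g_j^mg_k^{m'}=\ind[m=m']C_{jk}(q_m)$. For a function
constant on cells, $\frac1L\sum_m$ equals the integral. Hence \eqref{eq:expand} gives
$\E Z_i(p)Z_j(p')=S_{ij}(p,p')$, and in particular \eqref{eq:C}. It also gives
$\lim_n f_t=\E\ket{nV}Z_{(t,0)}(1)=\mathring f_t$. So pass $i$ starts from $b_i\ket U$
if it is forward and from $b_i\ket{nV}$ if it is backward.

We claim that block $m$ adds to the ket of pass $i$ the increment
\begin{equation}\label{eq:inc}
\frac{\sigma}{\sqrt L}\,g_i^m+\frac1L\sum_{k\prec i}M_{ik}(q_m)\,Z_{\bar k}(q_m).
\end{equation}
The trained part of \eqref{eq:weights} contributes
$-\frac1L\sum_{k\prec i}C_{ik}(q_m)Z_{\bar k}(q_m)$. The initial part contributes
$\sigma L^{-1/2}g_i^m$, together with $\frac\sigma L\Gamma_{ij}(q_m,q_m)Z_j(q_m)$ for each
earlier pass $j$ of the opposite direction. These passes are the $\bar k$ with
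$k\prec i$, and also $\bar i$ if $i$ is backward. The pass $\bar i$ contributes nothing:
by induction along the computation, \eqref{eq:inc} shows that the only variables $g$ in
$Z_i$ are those of pass $i$ and of earlier steps. This proves the claim.

Sum \eqref{eq:inc} over the blocks with $K_i(p,q_m)=1$ and compare formal coefficients
in \eqref{eq:expand}. The result is \eqref{eq:G}. When $j$ is a pass and $q\in\{0,1\}$,
we take \eqref{eq:G} as the definition of $\Gamma_{ij}(p,q)$; these values enter none of
the preceding sums. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

Induction on the passes in \eqref{eq:G} shows that any solution satisfies
\begin{equation}\label{eq:causal}
\Gamma_{ii}=\sigma K_i,\qquad
\Gamma_{ij}=0\ \text{ for every other pass $j$ of the same or a later step.}
\end{equation}
So the equations of pass $i$ involve no later pass. We solve them in the order of
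execution. Assume that the equations of the passes before $i$ have a unique solution,
and that its functions $\Gamma_{jk}$ $(k\neq j)$, $C_{jk}$ and $S_{jk}$ converge. Then
$b_i$ is determined, and it converges because $\ell_t'$ is continuous.

\paragraph{Step 1: the coefficients $M_{ik}$.}
Let $j\prec i$. Evaluate \eqref{eq:G} on the diagonal, and substitute \eqref{eq:G} for
the first factor in $S_{ij}(p,p)$. Using \eqref{eq:causal}, we get
\begin{align}
\Gamma_{i\bar j}(p,p)&=\int K_i(p,r)\sum_{k\prec i}
 M_{ik}(r)\,\Gamma_{\bar k\bar j}(r,p)\dd r,\label{eq:V1}\\
C_{ij}(p)&=b_i\int\Gamma_{j,o(i)}(p,q)\dd q
 +\int K_i(p,r)\sum_{k\prec i}
 \bigl[\sigma C_{ik}(r)\,\Gamma_{jk}(p,r)+M_{ik}(r)\,S_{\bar kj}(r,p)\bigr]\dd r.
 \label{eq:V2}
\end{align}
Since $M_{ik}(r)=\sigma\Gamma_{i\bar k}(r,r)-C_{ik}(r)$, this is a linear Volterra
equation for the vector
\[
Y(p)=\bigl(\Gamma_{i\bar j}(p,p),\,C_{ij}(p)\bigr)_{j\prec i}.
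\]
Its coefficients come from earlier passes. They converge by hypothesis, except for
$\Gamma_{\bar j\bar j}(r,p)$ and $\Gamma_{jj}(p,r)$. Both of these equal
$\sigma K_i(p,r)$ and are multiplied by the indicator $K_i(p,r)$, so we may replace
them by $\sigma$. By Lemma~\ref{lem:closure}(b), $Y$ exists, is unique and converges.
The same then holds for each $M_{ik}$.

\paragraph{Step 2: the responses.}
With these $M_{ik}$, equation \eqref{eq:G} is an explicit formula for every
$\Gamma_{ij}$. By \eqref{eq:V1} its diagonal values agree with those found in Step 1,
and \eqref{eq:V2} is then exactly \eqref{eq:C} for $j\prec i$. For $j\ne i$, the
function $\Gamma_{ij}$ converges by Lemma~\ref{lem:closure}(a).

\paragraph{Step 3: the variance.}
Separating the term $k=k'=i$ in $S_{ii}$, the remaining equation becomes
\[
C_{ii}(p)=F(p)+\sigma^2\int K_i(p,r)\,C_{ii}(r)\dd r .
\]
By \eqref{eq:causal}, the other terms, collected in $F$, involve only functions
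already constructed. So $F$ converges by Lemma~\ref{lem:closure}(a), and $C_{ii}$
exists, is unique and converges by (b). Another use of (a) shows that $S_{ij}$ and
$S_{ji}$ converge for every pass $j$ up to $i$. This completes the induction.

If $\sigma,\lambda$ are constant and the $\ell_t'$ are locally Lipschitz, every operation
above preserves the rate $O(1/L)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Convergence in distribution of sequences is convergence of their finite-dimensional
marginals, so we fix $T$.

(1) By Lemma~\ref{lem:finite}, $(\ket{x_t^L})_{t<T}$ is a centered Gaussian vector with
covariance $C^L_{(t,0),(s,0)}(1)$. This converges by Proposition~\ref{prop:main}.

(2) Permuting the neurons preserves the law of the initialization and commutes with
training. So all terms on the left of \eqref{eq:master} have the same expectation. By
bounded convergence, $((x_t^L)_\nu)_{t<T}$ tends in distribution to
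$(\ket{x_t^L})_{t<T}$ as $n\to\infty$. Now apply (1).

(3) Let $X^L(p)$ be the piecewise linear interpolation of
$(\ket{x_t^l},\ket{y_t^l})_{t<T}$, placed at $p=l/L$. The variables $g_i^m$ are
independent over $m$, and $M,C$ are bounded uniformly in $L$. Hence a sum of $d\le L$
increments \eqref{eq:inc} has variance $O(d/L)$. Gaussianity then gives
\[
\E|X^L(p)-X^L(p')|^4\le c\,|p-p'|^2 .
\]
As $X^L(0)$ has bounded variance, Kolmogorov's criterion \cite[Chapter 16]{kal} shows
that $(X^L)$ is tight in $C([0,1];\R^{2T})$. For each $p$, the vector $X^L(p)$ is within
$O(L^{-1/2})$ of $(Z_i(p))_i$ in $L^2$. Since $S^L\to S^\infty$, every limit point is the
centered Gaussian process with covariance $S^\infty$. Finally, the step process in the
statement differs from $X^L$ by at most the modulus of continuity of $X^L$ at scale
$1/L$, which tends to zero in probability by tightness. \qed

\section{Proofs for the Classification}\label{app:class}

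If $\alpha\ge1/2$ and $\alpha+\gamma\ge1$, then $(\sigma,\lambda)$ has a finite limit. By
Proposition~\ref{prop:main}, $\Gamma$, $C$ and $M$ are then bounded uniformly in $L$.

\subsection{Proof of Lemma~\ref{lem:collapse}}

We bound products of layer maps, and their inverses, at finite width. Put
$\theta=L^{-\alpha}$, so that $L\theta^2\le1$, and fix $L\ge8$. Let $w$ be a unit vector
and $G$ a standard Gaussian vector in $\R^n$. Since $W_0^mw$ has the law of $G/\sqrt n$
and $1+s\le e^s$,
\[
\E|w\pm\theta W_0^mw|^{2n}\le\E e^{2\theta\sqrt n\,G_1+\theta^2|G|^2}
=(1-2\theta^2)^{-n/2}e^{2n\theta^2/(1-2\theta^2)}\le e^{4n\theta^2}.
\]
By independence, $\E|Pw|^{2n}\le e^{4n}$ for any product $P$ of factors
$I\pm\theta W_0^m$ with distinct $m$. We apply the standard net argument \cite{ver}. The
sphere has a $\frac12$-net of at most $5^n$ points, and $\|P\|_\op$ is at most twice the
maximum of $|Pw|$ on the net. Markov's inequality gives
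$\mathbb P(\|P\|_\op^2>40e^4)\le2^{-n}$. So, almost surely for large $n$, all these
finitely many products have norm at most $50$, and also $\|W_0^m\|_\op\le3$ for all $m$
\cite{ver}.

If each factor of such a product is perturbed by a matrix of norm at most $c/L$,
expanding bounds the new product by
\[
\sum_{k\ge0}\binom Lk(c/L)^k\,50^{k+1}\le50e^{50c}.
\]
By \eqref{eq:weights} and the bound on $C$, almost surely for large $n$,
\[
I+\theta W_t^m=I+\theta W_0^m+O(1/L),\qquad
(I+\theta W_t^m)^{-1}=I-\theta W_0^m+O(1/L)
\]
in operator norm, with constants independent of $L$. The second estimate holds for
large $L$ because $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ and
$\|\theta W_t^m\|_\op=O(L^{-1/2})$. Thus products of consecutive trained layer maps and
their inverses are bounded uniformly in $L$. Each vector of a pass is such a product,
or its transpose, applied to the starting vector. The root mean square of the starting
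vector tends to $|b_i|$, so letting $n\to\infty$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

\paragraph{Initialization.}
At $t=0$ the increments \eqref{eq:inc} are independent of each other and of
$\ket U,\ket{nV}$. Hence $\|x_0^l\|^2=\xi_0^2(1+L^{-2\alpha})^l$,
$\|h_0^l\|=\|x_0^{l-1}\|$ and $\mathring f_0=0$. This proves (1). From now on,
$\alpha\ge1/2$.

\paragraph{One gradient step.}
Take $\xi_0=\xi_1=1$ and $\ell_0(f)=(f-1)^2/2$, and let $i=(1,0)$, $k=(0,0)$. The passes
$k$ and $\bar k$ have independent kets, so $S_{\bar kk}=0$. Equations \eqref{eq:V1} and
\eqref{eq:V2} become
\[
C_{ik}(p)=1+\sigma^2\!\int K(p,r)C_{ik}(r)\dd r,\qquad
-M_{ik}(p)=C_{ik}(p)+\sigma^2\!\int K(p,r)\bigl(-M_{ik}(r)\bigr)\dd r .
\]
Their Neumann series have nonnegative terms, so $-M_{ik}\ge1$. The coefficient of
$\ket{nV}$ in $Z_{\bar k}$ is $-\lambda$. Each increment \eqref{eq:inc} of pass $i$
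therefore has coefficient at least $\lambda/L$ on $\ket{nV}$, while pass $k$ has
coefficient zero. Consequently
\begin{equation}\label{eq:lower}
\mathring f_1\ge\lambda,\qquad \|x_1^l-x_0^l\|\ge\lambda l/L,\qquad
\|h_1^l\|\ge\eta L^{-\gamma}.
\end{equation}

\paragraph{Stability and nontriviality.}
By \eqref{eq:lower}, the parametrization is unstable if $\alpha+\gamma<1$ and nontrivial
if $\alpha+\gamma\le1$. If $\alpha+\gamma\ge1$, it is stable by
Proposition~\ref{prop:main}. If $\alpha+\gamma>1$, the limit system has $\lambda=0$.
Induction in \eqref{eq:G} then gives $\Gamma^\infty_{iv}=0$ for all passes $i$, so
$\mathring f_t\to0$. This proves (2).

\paragraph{Faithfulness and feature learning.}
Let $\alpha+\gamma\ge1$. For $i=(t,0)$, multiplying \eqref{eq:inc} by $L^\alpha$ gives
\[
\ket{h_t^l}=g_i^l+L^{\alpha-1}\sum_{k\prec i}M_{ik}(q_l)Z_{\bar k}(q_l).
\]
Lemma~\ref{lem:collapse} gives $\|Z_{\bar k}\|=O(\lambda)$, so
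$\|h_t^l\|=O(1+L^{-\gamma})$. Together with \eqref{eq:lower}, this shows that $h$ stays
bounded for every routine iff $\gamma\ge0$.

Now let $\alpha+\gamma=1$. If $\alpha>1$, then $\gamma<0$ and faithfulness fails. Suppose
$\alpha\le1$. By \eqref{eq:expand}, $\E g_i^lZ_{\bar k}(q_l)=O(L^{-1/2})$, so
$\|h_t^l\|^2\ge\|x_t^{l-1}\|^2-O(L^{-1/2})$. Faithfulness follows from
Lemma~\ref{lem:collapse}. For the routine used in \eqref{eq:lower},
$\ket{h_1^l}-\ket{h_0^l}$ is the sum of $g_{(1,0)}^l-g_{(0,0)}^l$ and a multiple of
$\ket{y_0^l}$, and these two terms are independent. Its norm is therefore at least
$\|x_1^{l-1}-x_0^{l-1}\|\ge\eta(l-1)/L$. This proves (3).

\paragraph{Feature diversity.}
Let $\alpha+\gamma=1$. Summing \eqref{eq:inc} over $l<m\le l'$ gives
\[
\|x_t^{l'}-x_t^l\|=\sigma\Bigl(\frac1L\sum_{l<m\le l'}\|x_t^{m-1}\|^2\Bigr)^{1/2}
+O\Bigl(\frac{l'-l}L\Bigr).
\]
Take $\xi_t\ne0$, $l=\lfloor pL\rfloor$ and $l'=\lfloor(p+\epsilon)L\rfloor$. By
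Lemma~\ref{lem:collapse}, the right side is $\Theta(\sigma\sqrt\epsilon)+O(\epsilon)$ for
large $L$. If $\alpha=1/2$, then $\sigma=1$ and $\kappa=1/2$. If $\alpha>1/2$, then
$\sigma\to0$ and only $O(\epsilon)$ remains, so the parametrization is redundant. This
proves (4). \qed

\end{document}
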